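# Large-update interior-point algorithms for LO and monotone LCP: exact complexity exponents for damped and wide-neighborhood steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how an algebraic equivalent transformation (AET) of the centering equation affects the complexity of interior-point algorithms with a constant barrier update. Call a step *damped* if it multiplies no variable by more than a fixed constant. For $\psi(t)=t^{q/2}$ with fixed $q>2$, a monotone linear complementarity problem (LCP) of order $n$ requires $\Theta(n^{q/(2q-2)})$ Newton steps per update in the worst case, under the best choice of damped step lengths. For $1\le q\le 2$ this number is $O(n)$ and $\Omega(n/\log^4 n)$, and for $q=1$ the lower bound holds without damping. If the iterates stay in the wide neighborhood, every fixed transformation needs $\Omega(n)$ steps, whatever the step lengths. Hence the classical factor $n$ in the bound for long-step path following is tight. These lower bounds hold for self-dual linear optimization (LO) problems started on the central path. The upper bounds for $q\ge2$ are known, and the lower bounds are our contribution.

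**Mathematics Subject Classification.** 90C05, 90C33, 90C51, 90C60.

**Keywords.** Interior-point algorithm, algebraic equivalent transformation, large-update method, lower bound.

## 1. INTRODUCTION

Short-step interior-point algorithms (IPAs) multiply the barrier parameter by $1-\theta$, with $\theta$ of order $1/\sqrt n$, and need $O(\sqrt n\log\frac n\epsilon)$ iterations. Large-update and long-step IPAs use a constant $\theta$. They are faster in practice, but their classical bound is $O(n\log\frac n\epsilon)$ [10, 15, 18]. This discrepancy is often called the irony of interior-point methods [14]. Peng, Roos and Terlaky [13] narrowed it by changing the search direction, and Bai, El Ghami and Roos [3] extended their analysis to many kernel functions.

Darvay [5] generated directions by applying a function $\psi$ to the centering equation before linearizing it. Kheirfam and Nasrollahi [8] studied the family $\psi(t)=t^{q/2}$, $q\ge1$, and Grimes and Achache [7] treated $q=5$ for monotone LCP. All these short-step analyses give the same order in $n$. Grimes and Achache advise against large $q$, because the admissible $\theta$ in [8] shrinks as $q$ grows. Their own best numerical results, however, use a constant $\theta$. This raises the question of whether, for constant $\theta$, the choice of $\psi$ changes the complexity or only the available proofs.

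An answer requires lower bounds above $\sqrt n$. Todd and Ye [17] proved that a broad class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Bertsimas and Luo [4] showed that the factor $\sqrt n$ is tight for several potential reduction methods. Deza, Nematollahi and Terlaky [6] came within logarithmic factors of $\sqrt n$ for methods that follow the path closely. The exponential bounds of [2] involve a doubly exponential range of gap values, and the recent improvement in [11] concerns the handicap of the matrix. We know of no published lower bound of order larger than $\sqrt n$ for a constant-factor gap reduction in LO or monotone LCP.

In this paper we prove such bounds. Fix $\theta\in(0,1)$, start on the central path, and let every Newton step aim at a barrier parameter at most $1-\theta$ times the initial one. On suitable self-dual LO problems, reducing the gap by the factor $1-\theta/2$ takes

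- $\Omega(n^{q/(2q-2)})$ damped steps for $\psi(t)=t^{q/2}$ with $q>2$, matching the upper bound of [13];
- $\Omega(n/\log^4n)$ damped steps for $1\le q\le2$;
- $\Omega(n/\log^4n)$ steps of arbitrary length for Darvay's function $\sqrt t$, with no neighborhood imposed;
- $\Omega(n)$ steps of arbitrary length for every fixed $\psi$, if the iterates stay in the wide neighborhood.

The step lengths may be chosen with full knowledge of the problem. For monotone LCP we also show that the first three bounds can recur in each of $c\sqrt n/\log n$ consecutive updates. Thus the gap between short-step and long-step bounds is real. Moreover, with damped steps, each increase of $q$ beyond $2$ strictly lowers the worst-case exponent.

The examples use repeated folding by absolute values, the mechanism behind the constructions of Klee and Minty [9], Murty [12] and Telgarsky [16]. Replicating variables to shape the central path is an idea from [6]. The new ingredient is an accounting argument for the complementarity products. Either the algorithm spends many steps keeping a product large, or that product drops and exposes a finer fold.

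Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the upper bound and the counting lemmas. Section 5 gives the worst-case problems, and Section 6 discusses what remains open.

## NOTATIONS

Products, quotients and powers of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants, which may change between occurrences. They depend only on the fixed parameters $\psi,q,\theta,\tau,\gamma,\Gamma$. The same holds for the constants in $O,\Omega,\Theta$ and for the meaning of "large $n$".

## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Let $M\in\mathbb R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$, and let $h\in\mathbb R^n$. The monotone LCP is

$$y=Mx+h,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$

A pair is *strictly feasible* if $y=Mx+h$ and $x,y>0$. Its normalized gap is $\nu=x^Ty/n$. It is the $\mu$-center if $xy=\mu e$. For $\gamma\in(0,1)$, the *wide neighborhood* $\mathcal N^-_\infty(\gamma)$ consists of the strictly feasible pairs with $xy\ge\gamma\nu e$.

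If $M$ is skew-symmetric, then (1) describes the self-dual LO problem

$$\min\{h^Tx:\ y-Mx=h,\ x,y\ge0\}, \tag{2}$$

which has $2n$ variables. Its dual slack vectors are $(y',x')$ with $y'=Mx'+h$. If $x'=x$, the primal-dual Newton system for (2) is solved by two copies of the solution of system (3) below. So a primal-dual IPA for (2) with a common step length, started at $x'=x$, reproduces the iteration for (1). Lower bounds for skew-symmetric $M$ are therefore lower bounds for LO.

## 3. THE TRANSFORMED SEARCH DIRECTIONS

Let $\psi$ be continuously differentiable on $(0,\infty)$, with $\psi'>0$. Linearizing $\psi(xy/\mu)=\psi(e)$ at a strictly feasible pair gives the nonsingular system

$$\Delta y=M\Delta x,\qquad \frac{\Delta x}{x}+\frac{\Delta y}{y}=g\Big(\frac{xy}{\mu}\Big),\qquad g(t):=\frac{\psi(1)-\psi(t)}{t\psi'(t)}. \tag{3}$$

We call $\mu$ the *target*. The function $g$ is continuous, positive on $(0,1)$ and negative on $(1,\infty)$.

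For $\psi(t)=t^{q/2}$, $q\ge1$, we have $g(t)=\frac2q(t^{-q/2}-1)$. As in [7], put $v=\sqrt{xy/\mu}$, $d_x=v\Delta x/x$ and $d_y=v\Delta y/y$. Since $d_x^Td_y\ge0$,

$$d_x+d_y=p_v:=\tfrac2q(v^{1-q}-v),\qquad \|d_x\|^2+\|d_y\|^2\le\|p_v\|^2. \tag{4}$$

The proximity measure is $\delta=\delta(xy;\mu):=\|v^{1-q}-v\|$. Comparing components shows that

$$\|v-e\|\le\delta. \tag{5}$$

### 3.1. The algorithm

Fix $\theta\in(0,1)$ and $\tau\in(0,\frac12]$. We normalize the initial barrier parameter to $1$.

```
Input: accuracy ε > 0 and a strictly feasible (x, y) with δ(xy; 1) ≤ τ
μ := 1
while nμ > ε do
    μ := (1 − θ)μ
    while δ(xy; μ) > τ do
        solve (3) with ψ(t) = t^(q/2)
        choose α > 0 such that x + αΔx > 0 and y + αΔy > 0
        x := x + αΔx;  y := y + αΔy
    end while
end while
```

FIGURE 1. Algorithm 3.1, the large-update IPA.

The lower bounds apply to more general sequences. A *$\theta$-run* is any sequence of strictly feasible pairs

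$$(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x^k,\Delta y^k),\qquad\alpha_k>0,$$

whose directions solve (3) for arbitrary targets $0<\mu_k\le1-\theta$. This includes a fixed target and the schedule $\mu_k=(1-\theta)^{k+1}$. It also includes $\mu_k=\sigma_k\nu_k$ with $0<\sigma_k\le1-\theta$, provided $\nu_k\le1$.

Fix $\Gamma\ge\frac32$. A step is *damped* if $x^{k+1}\le\Gamma x^k$ and $y^{k+1}\le\Gamma y^k$. A damped step may end arbitrarily close to the boundary.

## 4. ANALYSIS OF THE ALGORITHM

Define

$$\eta=\begin{cases}1,&1\le q\le2,\\[2pt] \dfrac{q}{2q-2},&q>2,\end{cases}\qquad L_q(n)=\begin{cases}n/\log^4n,&1\le q\le2,\\[2pt] n^{\eta},&q>2.\end{cases}$$

### 4.1. The upper bound

For $q\ge2$ the next bound is known [3, 13, 15], and for $q>2$ we follow the argument of [3, 13]. We include a proof to show that damped steps attain it.

**Theorem 4.1.** *Let $q\ge1$. With suitable damped steps, Algorithm 3.1 takes $O(n^\eta)$ steps per update on every monotone LCP.*

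*Proof.* By (5), just after an update the components of $w=v^2$ lie in $I=[\frac14,\frac9{4(1-\theta)}]$.

Suppose $q>2$. Let $\phi(t)=\int_1^t(s-s^{1-q})\,ds$ and $\Psi(v)=\sum_i\phi(v_i)$. Initially $\Psi=O(n)$. Since $\phi''\ge1$, we have $\Psi\le\delta^2/2$.

Every $v_i$ is at least $\underline v=(1+\delta)^{-1/(q-1)}$. Take $\alpha=\frac12(\underline v/2)^q$. Then $\alpha\|p_v\|\le\underline v/2$, so the step is strictly feasible and damped. Also $\phi''\le q(2/\underline v)^q$ between $v$ and $v+\alpha d_x$, and between $v$ and $v+\alpha d_y$. The function $\xi\mapsto\phi(\exp\xi)$ is convex, so (4) gives

$$\Psi(v_+)\le\tfrac12\big[\Psi(v+\alpha d_x)+\Psi(v+\alpha d_y)\big]\le\Psi(v)-\frac{\alpha\delta^2}{2q}.$$

While $\delta>\tau$, this decrease is at least $c\,\delta^{(q-2)/(q-1)}\ge c\,\Psi^{1-\eta}$. Hence $\Psi^\eta$ falls by a constant at each step.

Suppose $1\le q\le2$. Write $tg(t)=\chi(t)(1-t)$, where $0<\chi_1\le\chi\le\chi_2$ on $I$. Put $\rho=\|w-e\|$. While the components of $w$ lie in $I$, we have $\|p_v\|\le2\chi_2\rho$. Take $\alpha=\chi_1/(4\chi_2^2(1+\rho^2))$. Then $\alpha\|p_v\|\le\frac14$, so the step is strictly feasible and damped. Moreover,

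$$w_+-e=(e-\alpha\chi(w))(w-e)+\alpha^2d_xd_y,\qquad \alpha^2\|d_xd_y\|\le\tfrac12\alpha\chi_1\min\{1,\rho\}.$$

So the components stay in $I$, and $\rho_+\le(1-\alpha\chi_1/2)\rho$. While $\delta>\tau$ we have $\rho\ge c$. Thus $\rho^2$, which is initially $O(n)$, falls by a constant at each step. $\square$

### 4.2. The product of one pair

Fix $P\ge1$. For a pair of positive numbers $(x,y)$, write

$$u=x-y,\quad s=x+y,\quad \pi=xy,\quad W=\pi^P,\quad \zeta=\tfrac12\log(x/y).$$

Then $u=2\sqrt\pi\sinh\zeta$ and $|u|<s\le|u|+2\sqrt\pi$. For a step to another positive pair $(x_+,y_+)$, define

$$G=\frac{x_+-x}{x}+\frac{y_+-y}{y},\qquad r=W\Big[\big(1+\tfrac12\max\{G,0\}\big)^{2P}-1\Big],\qquad \kappa=W-W_++2r.$$

We call $r$ the *gain* and $\kappa$ the *cost* of the step. The first lemma shows that any change of $\zeta$ or $W$ has a cost.

**Lemma 4.2.** *We have $G>-2$ and*

$$\pi_+=\pi\,(1+G/2)^2\cosh^{-2}(\zeta_+-\zeta). \tag{6}$$

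*Along the segment joining the two pairs, $\zeta$ is monotone and $\pi^P$ stays in $[\min\{W,W_+\},\,W+r]$. The length of this interval is at most $\kappa$, and*

$$\kappa\ge W\tanh^2(\zeta_+-\zeta). \tag{7}$$

*Proof.* Put $A=x_+/x$ and $A'=y_+/y$. Then $1+G/2=(A+A')/2$ and $\cosh(\zeta_+-\zeta)=(A+A')/(2\sqrt{AA'})$. This proves $G>-2$ and (6).

On the segment, $x/y$ is monotone and $\log\pi$ is concave. The upper bound $W+r$ follows by applying (6) to initial parts of the segment.

Since $P\ge1$, (6) gives $W_+\le(W+r)\cosh^{-2}(\zeta_+-\zeta)$. Therefore $W+r-W_+\ge W\tanh^2(\zeta_+-\zeta)$. Finally, $\kappa$ is the sum of the nonnegative numbers $r$ and $W+r-W_+$, and the interval has length equal to the larger of them. $\square$

A sequence of pairs indexed by $k=0,\dots,K$ has *budget* $B$ if $W_0+2\sum_{k<K}r_k\le B$. In that case

$$\sum_{k<K}\kappa_k\le B,\qquad W_k\le B\quad(0\le k\le K). \tag{8}$$

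The next lemma is the only place where the form of the Newton direction is used quantitatively.

**Lemma 4.3.** *Consider $K$ steps of a $\theta$-run with $x^0y^0\le3e$. Suppose some index $l$ satisfies $\pi_l^0\le2$ and $\pi_l^k\ge1-\theta/4$ for all $k<K$. Then every pair $(x_i^k,y_i^k)_{k\le K}$ has a budget $B\le C$ in each of the following cases:*

*(a) $\psi(t)=t^{q/2}$, $P=\max\{q/2,1\}$, and the steps are damped;*

*(b) $\psi(t)=\sqrt t$ and $P=1$;*

*(c) $\psi$ is arbitrary, $P=2$, and $x^ky^k\ge\frac\gamma2e$ for $k<K$.*

*Proof.* By (3), pair $i$ has $G=\alpha_kg(\pi_i^k/\mu_k)$ in step $k$. For $k<K$,

$$\pi_l^k/\mu_k\ge t_\theta:=\frac{1-\theta/4}{1-\theta}>1.$$

Thus $\lambda_k:=-\alpha_kg(\pi_l^k/\mu_k)$ lies in $(0,2)$, and (6) gives $\pi_l^{k+1}\le\pi_l^k\exp(-\lambda_k)$. Consequently $\pi_l^k\le2$ throughout, and

$$\sum_{k<K}\lambda_k\le\log\tfrac83+2<3.$$

It remains to prove $r\le C\lambda_k$ for each pair and each step. We may assume that the pair has $\pi<\mu_k<1$, since otherwise $r=0$.

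For the power functions, $-g$ is bounded below by a positive constant on $[t_\theta,\infty)$. So $\alpha_k\le C\lambda_k$ in cases (a) and (b).

In case (a), we have $\pi^PG\le2\alpha_k/q$ and $G\le2\Gamma$. Hence $r\le P(1+\Gamma)^{2P-1}\pi^PG\le C\lambda_k$.

In case (b), we have $\sqrt\pi(1+G/2)\le\sqrt\pi+\alpha_k$. Hence $r\le2\alpha_k+\alpha_k^2\le C\lambda_k$.

In case (c), we have $\pi/\mu_k\in[\gamma/2,1]$ and $\pi_l^k/\mu_k\in[t_\theta,4/\gamma]$. Continuity of $g$ on these intervals gives $G\le C\alpha_k$ and $\alpha_k\le C\lambda_k$. As $\lambda_k<2$ and $\pi<1$, again $r\le C\lambda_k$. $\square$

### 4.3. Chains of pairs

Let $m\ge4$ and $a_1>0$, and let $f_1,\dots,f_m$ be positive numbers with sum at most $\frac12$. Define

$$a_{j+1}=\tfrac12(1-f_j)a_j,\qquad b_j=\tfrac12(1+f_j)a_j,\qquad E=\sum_{j=1}^mf_j^{-P}a_j^{1-P}.$$

Then

$$2^{-j}a_1\le a_j\le2^{1-j}a_1,\qquad b_j\le a_1,\qquad\sum_jb_j\le\tfrac32a_1. \tag{9}$$

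A *chain* with $K$ steps consists of positive pairs $(x_j^k,y_j^k)$, for $1\le j\le m$ and $0\le k\le K$, that satisfy

$$u_{j+1}=b_j-s_j\qquad(1\le j<m) \tag{10}$$

at every $k$. We interpolate the pairs linearly, so that (10) holds on all of $[0,K]$. The chain has budget $B$ if each of its $m$ pairs does.

A *sweep of level $j$* is an interval $[t',t'']\subseteq[0,K]$ with $u_j(t')=-u_j(t'')=\pm a_j$. It is *sharp* if $s_j\le f_ja_j$ somewhere in it, and *blunt* otherwise.

Consider a family of sweeps of level $j$ with disjoint interiors. Each has an interior zero of $u_j$. Two such zeros cannot lie in the same step, since $u_j$ is affine there and $|u_j|=a_j$ somewhere between them. Therefore

$$\text{the family has at most $K$ members, and each step overlaps at most three of them.} \tag{11}$$

Here "overlaps" means in an interval of positive length. We now show that blunt sweeps are expensive.

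**Lemma 4.4.** *In a chain with budget $B$, a family of blunt sweeps of level $j$ with disjoint interiors has at most*

$$6\sqrt{BK}\,\Big(\frac{2}{f_ja_j}\Big)^{P}$$

*members.*

*Proof.* We omit the index $j$. For a blunt sweep $J$, let $k_J$ be the number of steps that overlap it, and let $\kappa_J$ be their total cost. We claim that

$$k_J\kappa_J\ge\tfrac14(fa/2)^{2P}. \tag{12}$$

Choose a point of $J$ where $u=0$. Let $\pi_*$ and $W_*$ be the values of $\pi$ and $W$ there. Since $s=2\sqrt{\pi_*}$ at this point, $\pi_*>(fa/2)^2$. If $\kappa_J\ge W_*/2$, then (12) holds.

Otherwise, Lemma 4.2 shows that $W_*/2\le W\le3W_*/2$ on all steps overlapping $J$. At the chosen point $\zeta=0$. At an endpoint of $J$,

$$|\sinh\zeta|=\frac{a}{2\sqrt\pi}\ge\xi:=\frac{a}{3\sqrt{\pi_*}}.$$

On each step $\zeta$ is monotone, and $\tanh$ is increasing and subadditive on $[0,\infty)$. Summing over the steps that overlap $J$, we get

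$$\sum\tanh|\zeta_{k+1}-\zeta_k|\ge\frac{\xi}{\sqrt{1+\xi^2}}.$$

By (7) and the Cauchy–Schwarz inequality,

$$k_J\kappa_J\ge\frac{W_*}{2}\cdot\frac{\xi^2}{1+\xi^2}=\frac{\pi_*^P}{2}\cdot\frac{a^2}{a^2+9\pi_*}.$$

The right side increases with $\pi_*$, because $P\ge1$. Evaluating it at $\pi_*=(fa/2)^2$, with $f\le\frac12$, proves (12).

By (8) and (11), $\sum_Jk_J\le3K$ and $\sum_J\kappa_J\le3B$. Hence $\sum_J\sqrt{k_J\kappa_J}\le3\sqrt{BK}$. Together with (12), this gives the result. $\square$

Sharp sweeps, in turn, double from one level to the next. This leads to the following alternative.

**Lemma 4.5.** *Suppose a chain has budget $B$ and $u_1$ takes both values $\pm a_1$ on $[0,K]$. Then either*

$$K>\frac{a_1^2}{576\cdot4^PBE^2}, \tag{13}$$

*or both*

$$K\ge2^{m-2}\qquad\text{and}\qquad\min_{k<K}\pi_m^k\le(f_ma_m/2)^2. \tag{14}$$

*Proof.* Take a sharp sweep of level $j<m$. At its endpoints $s_j>a_j$, so $u_{j+1}<-a_{j+1}$ by (10). At a point where $s_j\le f_ja_j$, we have $u_{j+1}\ge a_{j+1}$. The sweep therefore contains two sweeps of level $j+1$ with disjoint interiors.

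Start with one sweep of level $1$. At each level, replace every sharp sweep by two such sweeps and discard the blunt ones. Let $\beta_j$ be the number of blunt sweeps met at level $j$. The number of sharp sweeps obtained at level $m$ is

$$2^{m-1}\Big(1-\sum_{j=1}^m2^{1-j}\beta_j\Big).$$

By (9), $2^{1-j}\le2a_j/a_1$. Lemma 4.4 then gives

$$\sum_{j=1}^m2^{1-j}\beta_j\le\frac{12\cdot2^P\sqrt{BK}\,E}{a_1}.$$

If (13) fails, the right side is at most $\frac12$. There are then at least $2^{m-2}\ge4$ sharp sweeps of level $m$.

By (11), $K\ge2^{m-2}$, and one of these sweeps lies in $[0,K-1]$. At some point of it, $\pi_m\le s_m^2/4\le(f_ma_m/2)^2$. By Lemma 4.2, the same bound holds at an integer point of $[0,K-1]$. $\square$

From now on, let $a_1=\theta\sqrt n/64$ and

$$f_j=\frac1{2m}\quad\text{if }P=1,\qquad f_j=\tfrac12(1-\omega)\,\omega^{m-j}\ \text{ with }\ \omega=2^{-(P-1)/(2P)}\quad\text{if }P>1.$$

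If $P=1$, then $E=2m^2$. If $P>1$, the inequality $a_j\ge2^{m-j}a_m$ gives

$$E\le Ca_m^{1-P}\sum_{j\le m}2^{-(P-1)(m-j)/2}\le Ca_m^{1-P}. \tag{15}$$

**Corollary 4.6.** *Let $P=\max\{q/2,1\}$ and $m=\lceil\frac{P}{2P-1}\log_2n\rceil$, with $n$ large. If a chain has budget at most $C$ and $u_1$ takes both values $\pm a_1$, then $K\ge cL_q(n)$.*

*Proof.* Alternative (14) gives $K\ge n^{P/(2P-1)}/4=n^\eta/4$. If $P=1$, alternative (13) gives $K\ge cn/m^4$. If $P>1$, then (9), (13) and (15) give

$$K\ge c\,a_1^{2P}\,2^{-m(2P-2)}\ge c\,n^{P/(2P-1)}.\qquad\square$$

## 5. WORST-CASE PROBLEMS

Both problems attach a short chain to a set $\mathcal D$ of $N$ identical *driving* pairs. A constant-factor decrease of the driving products moves the input $u_1$ by an amount of order $\sqrt n$.

### 5.1. One update for linear optimization

**Problem 1.** Let $N=n-m$. Define a skew-symmetric matrix $M$ by

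$$y_l=h_l-\frac1{\sqrt N}\sum_{j=1}^mx_j\quad(l\in\mathcal D),$$

$$y_j=h_j+\frac1{\sqrt N}\sum_{l\in\mathcal D}x_l+\sum_{1\le i<j}x_i-\sum_{j<i\le m}x_i\quad(1\le j\le m).$$

Set $x_l^0=y_l^0=1$ for $l\in\mathcal D$. Determine the other initial pairs successively from

$$x_j^0y_j^0=1,\qquad u_1^0=-a_1,\qquad u_{j+1}^0=b_j-s_j^0.$$

Finally, put $h=y^0-Mx^0$. The starting point is then the $1$-center.

**Theorem 5.1.** *Fix $\theta\in(0,1)$ and let $n$ be large. In each case below there is an instance of Problem 1 on which every $\theta$-run from $(x^0,y^0)$ of the stated kind needs at least the stated number of steps to reach $\nu\le1-\theta/2$.*

*(a) For $\psi(t)=t^{q/2}$, $q\ge1$, and damped steps: $cL_q(n)$.*

*(b) For $\psi(t)=\sqrt t$ and arbitrary step lengths: $cn/\log^4n$.*

*(c) For any fixed $\psi$, arbitrary step lengths, and iterates in $\mathcal N_\infty^-(\gamma)$: $cn$.*

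*The same bounds hold for the LO problem (2).*

*Proof.* In cases (a) and (b), take $P$ and $m$ from Corollary 4.6. In case (c), take $P=2$ and the least $m$ with $2^{1-m}a_1\le\sqrt\gamma$. In all cases $m=O(\log n)$, so $N/n\ge1-\theta/4$ for large $n$.

*The iterates form a chain.* The driving rows of $M$ are equal. By (3) and induction, all driving pairs remain equal. Put $x_0=\sqrt Nx_l$ and $y_0=\sqrt Ny_l$ for $l\in\mathcal D$. Then

$$y_j=\text{const}+\sum_{0\le i<j}x_i-\sum_{j<i\le m}x_i\qquad(0\le j\le m).$$

Subtracting consecutive equations shows that $u_{j+1}+s_j$ is constant. Adding the first and last equations shows that $u_0-s_m$ is constant. Evaluating these constants at the start, we obtain (10) and

$$s_0=2\sqrt N-a_1-u_1,\qquad u_0=s_m-s_m^0. \tag{16}$$

*The budget is bounded.* Let $K$ be the first index with $\pi_l^K<1-\theta/4$. At every earlier index,

$$\nu_k\ge(1-\theta/4)^2>1-\theta/2.$$

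So there is nothing to prove if $K$ does not exist, and otherwise it suffices to bound $K$. In case (c), this inequality also gives $x^ky^k\ge\frac\gamma2e$ for $k<K$.

Lemma 4.3 now applies, and the chain has budget $B\le C$. By (8), $2\sqrt{\pi_j^k}\le C_0$ for $1\le j\le m$ and $k\le K$, where $C_0$ is a constant.

*The input completes a sweep.* We have $s_j\le|u_j|+C_0$ and $|u_{j+1}|\le\max\{a_1,s_j\}$. Hence, at each $k\le K$,

$$s_m\le\max\{a_1,|u_1|\}+mC_0.$$

In particular $s_m^0\le a_1+mC_0$. By (16), it follows that $|u_0|\le\max\{a_1,|u_1|\}+mC_0$.

Suppose that $u_1^K<a_1$. At index $K$ we then have $u_1+\max\{a_1,|u_1|\}\le2a_1$. For large $n$, (16) gives

$$2\min\{x_0,y_0\}=s_0-|u_0|\ge2\sqrt N-3a_1-mC_0\ge2\sqrt N(1-\theta/8).$$

This implies $\pi_l^K\ge1-\theta/4$, a contradiction. Thus $u_1$ goes from $-a_1$ to at least $a_1$.

*Conclusion.* Cases (a) and (b) follow from Corollary 4.6. In case (c), (9) gives $\sqrt\gamma/4\le a_m\le\sqrt\gamma$. Alternative (14) would force $\pi_m^k\le\gamma/16$ for some $k<K$, which is impossible. So (13) holds. Since $E\le C$ by (15), we get $K\ge cn$.

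The statement for (2) follows from Section 2. $\square$

**Comment 1.** By (5), the first inner loop of Algorithm 3.1 ends with $\nu\le(1-\theta)(1+\tau/\sqrt n)^2$. For large $n$ this is at most $1-\theta/2$. Theorems 4.1 and 5.1 therefore give the following worst-case counts, under the best choice of damped steps.

TABLE 1. Newton steps per update, for LO and for monotone LCP.

| $\psi(t)$ | Lower bound | Upper bound |
|---|---|---|
| $\sqrt t$ (lower bound for all step lengths) | $\Omega(n/\log^4n)$ | $O(n)$ |
| $t$ | $\Omega(n/\log^4n)$ | $O(n)$ |
| $t^{3/2}$ | $\Omega(n^{3/4})$ | $O(n^{3/4})$ |
| $t^2$ | $\Omega(n^{2/3})$ | $O(n^{2/3})$ |
| $t^{5/2}$, as in [7] | $\Omega(n^{5/8})$ | $O(n^{5/8})$ |

**Comment 2.** The classical long-step algorithm for LO uses $\psi(t)=t$ and targets $\sigma_k\nu_k$, with $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$. It takes the longest step in $(0,1]$ that stays in $\mathcal N_\infty^-(\gamma)$, and it satisfies $\nu_{k+1}\le(1-c/n)\nu_k$ [18, Chap. 5]. It is a $\theta$-run with $\theta=1-\sigma_{\max}$. By Theorem 5.1(c), its worst-case number of steps to halve the gap is $\Theta(n)$. No other step rule within that neighborhood improves this order.

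### 5.2. Many updates for monotone LCP

**Problem 2.** Take $P$ and $m$ from Corollary 4.6. Let $T\ge1$, and suppose $N=n-Tm\ge n/2$. Put $X=N^{-1/2}\sum_{l\in\mathcal D}x_l$ and define

$$y_l=x_l\quad(l\in\mathcal D),\qquad y_j=h_j+2X+x_j+2\sum_{1\le i<j}x_i\quad(1\le j\le Tm).$$

The block on the indices $j$ is Murty's matrix [12]. The problem is monotone, because $x^TMx\ge(X+\sum_jx_j)^2$.

Write $s_0=2X$. The equations say that $u_{j+1}=\tilde b_j-s_j$ for $0\le j<Tm$. The choice of $h$ allows any constants $\tilde b_j$. For any such constants, the $1$-center is obtained by setting $x_l=1$ and solving for the other pairs successively.

Let $\mu_{(i)}=(1-\theta)^i$. Divide the indices $j$ into consecutive blocks $i=0,\dots,T-1$ of length $m$. Inside block $i$, use the constants $\sqrt{\mu_{(i)}}\,b_1,\dots,\sqrt{\mu_{(i)}}\,b_{m-1}$. The constants leading into each block are chosen in the proof below.

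**Theorem 5.2.** *Let $q\ge1$, let $n$ be large, and let $1\le T\le c_1\sqrt n/\log n$ for a sufficiently small constant $c_1$. There is an instance of Problem 2 on which Algorithm 3.1, started at the $1$-center and using any damped steps, takes at least $cL_q(n)$ steps in each of its first $T$ updates. For $q=1$, damping is not needed.*

*Proof.* Define functions of a real variable $\xi$ by $\bar u_1(\xi)=\tilde b_0-\xi$ and $\bar u_{j+1}(\xi)=\tilde b_j-|\bar u_j(\xi)|$. At every strictly feasible point, induction gives

$$|u_j-\bar u_j(s_0)|\le2\sum_{1\le i<j}\sqrt{\pi_i}. \tag{17}$$

Put

$$\xi_i=2\sqrt{N\mu_{(i)}}\,(1-\theta/16),\qquad\bar\xi_i=\sqrt{\mu_{(i)}}\,(2\sqrt N+1).$$

We choose the remaining constants so that the first function of block $i$ equals $\pm(\xi-\xi_i)$, with a fixed sign, for all $\xi\le\bar\xi_i$. For $i=0$, take $\tilde b_0=\xi_0$.

Suppose this has been arranged for block $i$. For $\xi\le\bar\xi_{i+1}$ and large $n$, we have $\xi_i-\xi\ge2\sqrt{\mu_{(i)}}\,a_1$. By (9), the last function of block $i$ then has absolute value

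$$\xi_i-\xi-\sqrt{\mu_{(i)}}\sum_{j<m}b_j.$$

A suitable next constant therefore makes the first function of block $i+1$ equal to $\xi-\xi_{i+1}$ on this range.

Now consider the inner loop with target $\mu_{(i+1)}$, and divide all variables by $\sqrt{\mu_{(i)}}$. This loop is a $\theta$-run, and block $i$ is a chain. The driving pairs remain equal, so $s_0=2\sqrt{N\pi_l}$.

By (5), at the start of the loop all products are at most $9/4$, and $|s_0-2\sqrt N|\le1$. At its end, $\pi_l\le(1-\theta)(1+\tau/\sqrt N)^2<1-\theta/4$. Let $K$ be the first index in the loop with $\pi_l<1-\theta/4$. At this index, $s_0\le2\sqrt N(1-\theta/8)$.

Lemma 4.3 gives all pairs a budget at most $C$ over these $K$ steps. So the right side of (17) is at most $CTm$. For small $c_1$, this is at most $2a_1$.

At indices $0$ and $K$, the number $s_0-2\sqrt N(1-\theta/16)$ has opposite signs. Its absolute value is at least $\theta\sqrt N/8-1\ge3a_1$. By (17), the first difference $u$ of block $i$ takes both values $\pm a_1$. Corollary 4.6 now gives $K\ge cL_q(n)$. $\square$

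Algorithm 3.1 performs $\lceil\log(n/\epsilon)/\log\frac1{1-\theta}\rceil$ updates. Combining this count with Theorems 4.1 and 5.2 gives its total complexity.

**Corollary 5.3.** *Fix $q>2$. For large $n$ and $1\le\log(n/\epsilon)\le c\sqrt n/\log n$, the worst-case number of Newton steps of Algorithm 3.1 on monotone LCP, under the best choice of damped steps, is*

$$\Theta\Big(n^{q/(2q-2)}\log\frac n\epsilon\Big).$$

## 6. CONCLUSION AND REMARKS

With a constant update and damped steps, the transformation $t^{q/2}$ has worst-case exponent $1$ for $1\le q\le2$, and $q/(2q-2)$ for $q>2$. Inside a fixed wide neighborhood, no fixed transformation lowers the exponent below $1$. The advantage of a large power therefore depends on letting some products fall far below the average. These statements are asymptotic in $n$, and the constants depend on $q$. They do not contradict the observations of [7] on full steps in small dimensions.

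The hypotheses also show how faster methods escape the bounds. Predictor-corrector methods use targets close to the current gap. The method of Ai and Zhang [1] weights the positive and negative parts of the right-hand side differently, in a ratio that depends on $n$. The $O(\sqrt n\log n\log\frac n\epsilon)$ method of [13] lets $q$ grow with $n$.

Two questions remain. First, for $q>1$ we have not treated undamped steps outside the wide neighborhood. Exact line searches and the plain ratio test used in [7] are therefore covered only when their steps are damped or their iterates stay in that neighborhood. Second, we do not know whether the factor $\log^4n$ can be removed for $1\le q\le2$.
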